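# Almost sure exponential stability of linear systems under strong degenerate symmetric α-stable noise: a transition at α = 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the top Lyapunov exponent of $dy=By\,dt+\sigma Ay\,dZ$ as $\sigma\to\infty$. Here $Z$ is a symmetric $\alpha$-stable process with $1<\alpha<2$, and $A\ne0$ is singular and diagonalizable over $\mathbb R$. For $\alpha>3/2$, the exponent converges to the spectral abscissa of the compression of $B$ to $\ker A$. For $\alpha<3/2$, it tends to $+\infty$ like $\sigma^{\alpha(3-2\alpha)}$ for every $B$ outside an explicit proper algebraic set. For $\alpha=3/2$, it converges to the exponent of a reduced system driven by independent $\frac12$-stable processes, whose scales we compute in closed form.

## 1. Introduction

Multiplicative noise can make an unstable equilibrium almost surely stable. For Brownian noise this effect has a long history (see, e.g., Appleby et al. [1], Arnold et al. [3], Mao [14]), and Applebaum and Siakalli [2] developed it for Lévy noise. Heavy-tailed noise has been treated more recently. For instance, Zhang [17] stabilized a scalar equation by sampled $\alpha$-stable feedback. Zhang, Liu and Shen [18] gave stability criteria for $dy=f(y)dt+g(y)dZ$ in $\mathbb R^n$, where $Z$ is a symmetric $\alpha$-stable (S$\alpha$S) process. In particular, their criteria show that strong radial noise stabilizes every linear system, for every $\alpha\in(1,2)$.

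However, [18] assumes $|y^\top g(y)|^2\ge\rho_1|y|^4$, so the noise must reach every direction. This fails when noise enters through a single feedback channel, or acts on only some coordinates. It is natural to ask what strong noise does in that case. One expects it to suppress the coordinates on which it acts, leaving the others to follow their own drift.

We examine this for $dy=By\,dt+\sigma Ay\,dZ$, with $A\neq0$ singular and diagonalizable over $\mathbb R$. The expectation is correct for $\alpha>3/2$. For $\alpha<3/2$, strong noise *destabilizes* almost every drift matrix, even among the stable ones, and the Lyapunov exponent grows like $\sigma^{\alpha(3-2\alpha)}$. The reason is that the suppressed coordinates have rare large bursts. These act on $\ker A$ as new stable noises of index $\alpha-1$, one for each distinct nonzero eigenvalue of $A$. In the plane, with $A=\operatorname{diag}(1,0)$ and $B=(b_{ij})$, our results give
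$$\lambda(\sigma)=b_{22}+\big(\gamma_\alpha|b_{12}b_{21}|^{\alpha-1}+o(1)\big)\,\sigma^{\alpha(3-2\alpha)},\qquad 1<\alpha<2,\tag{1.1}$$
with an explicit $\gamma_\alpha>0$. Theorems 5.1 and 5.2 treat all dimensions.

The closest earlier work comes from disordered systems. Derrida and Hilhorst [5] predicted that certain products of positive $2\times2$ matrices with off-diagonal entries of order $\varepsilon$ have an exponent of order $\varepsilon^{2\kappa}$, where $\kappa\in(0,1)$ is a Cramér exponent. Genovese et al. [9] proved this for disorder with a compactly supported $C^1$ density. Comets et al. [4] analyzed a solvable Brownian version, and Havret [11] studied the regular terms of the expansion. The power in (1.1) comes from the same mechanism, with $\varepsilon=\sigma^{-\alpha}$ and $\kappa=\alpha-1$.

Several other ingredients have precedents. Stable limits for sums of affine recursions were studied by Guivarc'h and Le Page [10], and asymptotic independence in diagonal recursions by Mentemeier and Wintenberger [15]. Thompson et al. [16] showed that a fast linear process with multiplicative noise can act as a stable forcing. Our Mellin transform calculation follows the method of Kuznetsov and Pardo [13].

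The arguments for positive $2\times2$ matrices do not cover our system, whose matrices are signed, heavy-tailed and of arbitrary size. Moreover, Lyapunov exponents are not continuous under weak convergence, so a finite-time limit theorem would not suffice. We instead prove an approximation valid over logarithmic times, and show that such times determine the exponent.

Section 2 sets up the model. Section 3 proves a stable limit theorem with a rate, and Section 4 uses it to estimate the growth of solutions over logarithmic times. Section 5 contains the stability results, and Section 6 gives an example.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Fix $\alpha\in(1,2)$ and put $\kappa=\alpha-1$. The letter $p$ denotes a number in $(0,\kappa)$, so $|\cdot|^p$ is subadditive. Constants $C,\delta>0$ and $q\in(0,1)$ may depend on $\alpha,A,B,p$ and may change from line to line.

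Let $Z$ be a two-sided S$\alpha$S process with $\mathbb Ee^{iuZ_t}=e^{-t|u|^\alpha}$ for $t\geq0$. Its Lévy measure is
$$\nu_\alpha(dz)=C_\alpha|z|^{-1-\alpha}dz,\qquad C_\alpha=\pi^{-1}\Gamma(1+\alpha)\sin\tfrac{\pi\alpha}2 .$$
For real $n\times n$ matrices $A,B$ and $\sigma>0$, consider the Itô equation
$$dy(t)=By(t)\,dt+\sigma Ay(t^-)\,dZ_t.\tag{2.1}$$

**Assumption 2.1.** The matrix $A$ is nonzero, singular and diagonalizable over $\mathbb R$.

Write $A=\sum_{r=1}^da_rP_r$, where the $a_r$ are the distinct nonzero eigenvalues and the $P_r$ are their spectral projections. Put $P_0=I-\sum_{r\ge1}P_r$. After a change of basis, these projections are orthogonal. Define
$$B_0=P_0BP_0,\qquad K_r=P_0BP_rBP_0\quad(1\le r\le d).$$
We also regard these as operators on $\ker A$, and their spectra always refer to that space.

Let $G$ be the Barnes function, so that $G(x+1)=\Gamma(x)G(x)$ and $G(1)=1$. Set
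$$R=\frac{2^{1-\kappa^2}}{\pi}\sin\frac{\pi\kappa}2\left[\frac{G(\frac12)G(\frac32)}{G(\frac\alpha2)G(1+\frac\alpha2)G(\frac{3-\alpha}2)^2}\right]^2,\qquad c_r=\frac\pi2R^2|a_r|^{\alpha(3-2\alpha)}.\tag{2.2}$$

**Definition 2.1.** Let $Y=(Y^1,\dots,Y^d)$ consist of independent symmetric $\kappa$-stable processes with $\mathbb Ee^{iuY^r_t}=e^{-tc_r|u|^\kappa}$. The *reduced system* with drift $D$ is
$$dx(t)=Dx(t)\,dt+\sum_{r=1}^dK_rx(t^-)\,dY^r_t,\qquad x(t)\in\ker A.\tag{2.3}$$
The top Lyapunov exponents of (2.1) and (2.3) are denoted by $\lambda(\sigma)$ and $\Lambda(D)$.

Thus $\lambda(\sigma)$ is the almost sure exponential growth rate of the norm of the fundamental matrix. If it is negative, (2.1) is almost surely exponentially stable. If it is positive, the solution from Lebesgue-almost every initial value grows exponentially, almost surely. We use the following classical facts.

**Lemma 2.1** (see [7] for (a), [8, 12] for (b), and [6] for (c)). *Let $F_k$ be i.i.d. invertible matrices with $\mathbb E\log^+\|F_1^{\pm1}\|<\infty$.*

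*(a) The sequence $k^{-1}\log\|F_k\cdots F_1\|$ converges almost surely and in mean to the infimum of its means, called the top exponent.*

*(b) If the $F_k$ have a common block triangular form, the top exponent is the largest of the top exponents of the diagonal blocks.*

*(c) Suppose the $F_k$ are real with determinant one. If the closed group generated by their support is noncompact and preserves no finite union of nonzero proper subspaces, the top exponent is positive.*

Put $\varepsilon=\sigma^{-\alpha}$. Let $\Phi(t,s)$ be the fundamental matrix, and $L(\varepsilon)$ the top exponent, of
$$dy(t)=\varepsilon By(t)\,dt+Ay(t^-)\,dZ_t .$$
Self-similarity gives $\lambda(\sigma)=L(\varepsilon)/\varepsilon$. We write $\Phi_t=\Phi(t,0)$ and $M_j=\Phi(j,j-1)$.

Let $\mathcal E^r(t,s)$ be the stochastic exponential of $a_rZ$ over $(s,t]$. Put $\langle x\rangle_+^\zeta=|x|^\zeta$ and $\langle x\rangle_-^\zeta=\operatorname{sgn}(x)|x|^\zeta$. For $-1<\Re\zeta<\alpha$, the exponential formula for Poisson measures gives
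$$\mathbb E\langle\mathcal E^r(t,0)\rangle_\pm^\zeta=e^{t|a_r|^\alpha\Psi_\pm(\zeta)},\qquad \Psi_\pm(\zeta)=\int\big(\langle1+z\rangle_\pm^\zeta-1-\zeta z\big)\nu_\alpha(dz).\tag{2.4}$$
Explicitly,
$$\begin{aligned}\Psi_+(\zeta)&=\tfrac2\pi\Gamma(1+\zeta)\Gamma(\alpha-\zeta)\sin\tfrac{\pi\zeta}2\cos\tfrac{\pi(\alpha-\zeta)}2,\\ \Psi_-(\zeta)&=-\tfrac2\pi\Gamma(1+\zeta)\Gamma(\alpha-\zeta)\cos\tfrac{\pi\zeta}2\sin\tfrac{\pi(\alpha-\zeta)}2 .\end{aligned}\tag{2.5}$$
The first line is the classical formula for the fractional Laplacian of a power (see also [18, Section 4]). The second follows from the beta integral $\Psi_+-\Psi_-=2C_\alpha\int_1^\infty(z-1)^\zeta z^{-1-\alpha}dz$. Note that $\Psi_+<0$ on $(0,\kappa)$, $\Psi_+(\kappa)=0$, and $\Psi_+'(\kappa)=\Gamma(\alpha)\sin\frac{\pi\kappa}2$.

With $\mathcal D=P_0+\sum_r\mathcal E^rP_r$, variation of constants gives
$$M_1=\sum_{k\ge0}\varepsilon^k\int_{0<t_1<\dots<t_k<1}\mathcal D(1,t_k)B\,\mathcal D(t_k,t_{k-1})\cdots B\,\mathcal D(t_1,0)\,dt.\tag{2.6}$$
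The factors are independent, so the $k$th term has mean norm at most $C^{k+1}\varepsilon^k/k!$. We also have
$$\det M_1=e^{\varepsilon\operatorname{tr}B}\prod_r\mathcal E^r(1,0)^{\operatorname{rank}P_r},\qquad\|M_1^{-1}\|\le\|M_1\|^{n-1}/|\det M_1|.$$
Hence, uniformly in $\varepsilon\le1$,
$$\mathbb Ee^{\delta\ell_j}\le C,\qquad \ell_j:=\log\max\{\|M_j\|,\|M_j^{-1}\|\}.\tag{2.7}$$
The same estimates and Doob's inequality control $\Phi$ between integer times, so $L(\varepsilon)$ exists.

The fundamental matrix $\Xi$ of (2.3) satisfies
$$\log\|\Xi(t,s)\|\le\|D\|(t-s)+\sum_r\sum_{s<t'\le t}\log(1+\|K_r\||\Delta Y^r_{t'}|).\tag{2.8}$$
The right side is integrable, and $\log|\det\Xi(t,0)|$ is an integrable Lévy process. Therefore $\Lambda(D)$ exists and is finite.

## 3. Stable approximation of integrated stochastic exponentials

In this section we identify the noise $Y$. Write $\mathcal E=(\mathcal E^1,\dots,\mathcal E^d)$, and multiply vectors coordinatewise. Define
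$$g_j=\mathcal E(j,j-1),\quad u_j=\int_{j-1}^j\mathcal E(j,s)ds,\quad v_j=\int_{j-1}^j\mathcal E(t,j-1)dt,\quad w_j=\iint_{j-1<s<t<j}\mathcal E(t,s)\,ds\,dt.$$
These quadruples are i.i.d. and integrable. Define also
$$X_j=\int_0^j\mathcal E(j,s)ds,\quad X^*_t=\int_{-\infty}^t\mathcal E(t,s)ds,\quad V_j=\int_j^\infty\mathcal E(t,j)dt,\quad W_j=\iint_{0<s<t<j}\mathcal E(t,s)\,ds\,dt .$$
Then
$$X_j=g_jX_{j-1}+u_j,\qquad W_j-W_{j-1}=v_jX_{j-1}+w_j,\qquad V_0=\sum_{j\ge1}g_1\cdots g_{j-1}v_j.\tag{3.1}$$
Since $\mathbb E|g_1^r|^p<1$, the variables $X_j$, $V_j$ and $W_j-W_{j-1}$ have bounded $p$th moments. By time reversal, $X_t^*$ has the law of $V_0$.

We need two lemmas. Let $V$ denote $V_0^r$ in the case $a_r=1$, so that in general $V_0^r\stackrel d=|a_r|^{-\alpha}V$.

**Lemma 3.1.** *The functions $m_\pm(\zeta)=\mathbb E\langle V\rangle_\pm^\zeta$ continue meromorphically to $0<\Re\zeta<1$. They decay exponentially as $|\Im\zeta|\to\infty$, uniformly on closed substrips. Their only singularity there is a simple pole of $m_+$ at $\kappa$, and $(\kappa-\zeta)m_+(\zeta)\to R$ as $\zeta\to\kappa$.*

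*Proof.* For $a_r=1$, the stationary process $X^*$ solves $dX=dt+X(t^-)dZ$. Take $f_+(x)=x^2/(1+x^2)$ and $f_-(x)=\arctan x$, and put
$$\mathcal Af(x)=\int\big(f(x+xz)-f(x)-xzf'(x)\big)\nu_\alpha(dz).$$
For $f=f_\pm$, the integral of the absolute value is at most $C\min\{1,|x|^\alpha\}$. Itô's formula and stationarity give
$$\mathbb E\big[\rho f_\pm'(\rho V)+(\mathcal Af_\pm)(\rho V)\big]=0,\qquad\rho>0.$$

We integrate this against $\rho^{-\zeta-1}d\rho$ for $0<\Re\zeta<\kappa$. We have $\int_0^\infty f_\pm(\rho x)\rho^{-\zeta-1}d\rho=k_\pm(\zeta)\langle x\rangle_\pm^\zeta$, where $k_+=\pi/(2\sin\frac{\pi\zeta}2)$ and $k_-=\pi/(2\zeta\cos\frac{\pi\zeta}2)$ do not vanish. Since $f_-'>0$, Tonelli's theorem first gives $\mathbb E|V|^{p-1}<\infty$. Thus $m_\pm$ are holomorphic on $-1<\Re\zeta<\kappa$ and bounded on closed substrips. Fubini's theorem then gives
$$\Psi_\pm(\zeta)m_\pm(\zeta)=-\zeta\,m_\mp(\zeta-1).\tag{3.2}$$

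This continues $m_\pm$ to $-1<\Re\zeta<\alpha$. By (2.5), the only possible poles are simple ones, at $\kappa$ for $m_+$ and at $1$ for $m_-$. Since $|\Psi_\pm(\zeta)|\asymp|\Im\zeta|^\alpha$ at infinity, both functions stay bounded at infinity on closed substrips. As $\Psi_-(\zeta-1)=-\frac{\alpha-\zeta}\zeta\Psi_+(\zeta)$, two applications of (3.2) yield
$$m_+(\zeta)=\frac{\zeta^2(1-\zeta)}{(\alpha-\zeta)\Psi_+(\zeta)^2}\,m_+(\zeta-2),\qquad1<\Re\zeta<\alpha.\tag{3.3}$$

Now set
$$\mathcal G(\zeta)=\frac{G(1+\frac{\zeta-\kappa}2)G(\frac{\alpha-\zeta}2)}{G(\frac{3+\zeta}2)G(1-\frac\zeta2)},\qquad\mathcal M(\zeta)=2^{-\kappa\zeta}\,\mathcal G(\zeta)^2\,\frac{\Gamma(\frac{1+\zeta}2)\Gamma(\frac{\alpha-\zeta}2)}{\sin\frac{\pi(\kappa-\zeta)}2}.$$
The duplication and reflection formulas give
$$\frac{\mathcal G(\zeta)}{\mathcal G(\zeta-2)}=\frac{\Gamma(\frac{\zeta-\kappa}2)\Gamma(1-\frac\zeta2)}{\Gamma(\frac{1+\zeta}2)\Gamma(\frac{\alpha-\zeta}2)}=\frac{2^\kappa\zeta}{\Psi_+(\zeta)},$$
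so $\mathcal M$ also satisfies (3.3). The zeros of $G$ are $0,-1,\dots$. Hence, in $-1<\Re\zeta<\alpha$, the function $\mathcal M$ has no zeros and has just one pole, a simple one at $\kappa$.

For bounded $x$, the standard asymptotics of $G$ give $\Re(G'/G)(x+iy)=-\frac\pi2|y|+O(\log|y|)$. With $t=|\Im\zeta|$, it follows that $\log|\mathcal G|=\frac\pi4t+O(\log t)$ and $\log|\mathcal M|=-\frac\pi2t+O(\log t)$.

Therefore $m_+/\mathcal M$ extends to an entire $2$-periodic function that is $O(e^{3\pi t/4})$. Its Fourier expansion in the functions $e^{i\pi k\zeta}$ shows that it is constant. So $m_+=\mathcal M/\mathcal M(0)$, whose residue at $\kappa$ is $-R$. The decay of $m_-$ follows from (3.2). ∎

**Lemma 3.2.** *Let $\varphi(x)=\mathbb Ee^{ix\cdot V_0}$. There are $\kappa'>\kappa$ and $b_r>0$ such that, on $\mathbb R^d$,*
$$\varphi(x)=1-\sum_rb_r|x_r|^\kappa+O(|x|^{\kappa'}),\qquad|\varphi(x)-\varphi(x')|\le C|x-x'|^\kappa.\tag{3.4}$$
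*Moreover,*
$$b_r\,\mathbb E\big(|X_1^{*r}|^\kappa-|X_1^{*r}-u_1^r|^\kappa\big)=c_r.\tag{3.5}$$

*Proof.* For $0<\Re\zeta<\kappa$,
$$\int_0^\infty(1-\mathbb Ee^{ixV})\frac{dx}{x^{\zeta+1}}=\frac{\Gamma(1-\zeta)}\zeta\Big(\cos\frac{\pi\zeta}2\,m_+(\zeta)-i\sin\frac{\pi\zeta}2\,m_-(\zeta)\Big).$$
By Lemma 3.1, we may invert this Mellin transform and move the contour past $\kappa$. This proves the expansion on each coordinate axis, with
$$b_r=|a_r|^{-\alpha\kappa}\kappa^{-1}\Gamma(1-\kappa)\cos(\pi\kappa/2)\,R.$$

For $r\ne r'$, the Lévy process $\log|\mathcal E^r(t,0)/\mathcal E^{r'}(t,0)|$ has jumps. So $|g_1^r|$ and $|g_1^{r'}|$ are not proportional, and the Cauchy–Schwarz inequality is strict: $\mathbb E|g_1^rg_1^{r'}|^{\kappa/2}<1$. Hence $\mathbb E|g_1^rg_1^{r'}|^p<1$ for some $p\in(\kappa/2,\kappa)$.

Multiply the series in (3.1) for $V_0^r$ and $V_0^{r'}$. The $(i,j)$ term has $p$th moment at most $Cq^{\max(i,j)}$, so $\mathbb E|V_0^rV_0^{r'}|^p<\infty$. Consequently,
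$$\Big|\varphi(x)-1-\sum_r(\mathbb Ee^{ix_rV_0^r}-1)\Big|\le\sum_{r<r'}\mathbb E\,|e^{ix_rV_0^r}-1||e^{ix_{r'}V_0^{r'}}-1|\le C|x|^{2p}.$$
This proves the expansion for small $x$, and it is trivial for the remaining $x$.

The truncation inequality for characteristic functions now gives $\mathbb P(|V_0|>t)\le Ct^{-\kappa}$. Since $\kappa<1$, it follows that $\mathbb E|e^{ix\cdot V_0}-1|\le C|x|^\kappa$, which yields the Hölder bound.

Finally, $X_1^*-u_1=g_1X_0^*$, so
$$\mathbb E\big(|X_1^{*r}|^p-|X_1^{*r}-u_1^r|^p\big)=(1-e^{|a_r|^\alpha\Psi_+(p)})|a_r|^{-\alpha p}m_+(p).$$
The integrand is bounded in absolute value by $1+|u_1^r|$. Letting $p\uparrow\kappa$, we find that the expectation in (3.5) equals $|a_r|^{\alpha(1-\kappa)}\Psi_+'(\kappa)R$. The reflection formula then gives (3.5). ∎

**Theorem 3.1.** *There is $\delta_0\in(0,1)$ such that, for every large integer $h$, the vectors $W_h$ and $Y_1$ can be coupled with*
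$$\mathbb P\big(|h^{-1/\kappa}W_h-Y_1|>h^{-\delta_0}\big)\le h^{-\delta_0}.$$

*Proof.* Put $\chi(\theta)=\sum_rc_r|\theta_r|^\kappa$. We first show that
$$\sup_j|\mathbb Ee^{i\theta\cdot W_j}-e^{-j\chi(\theta)}|\le C|\theta|^\delta.\tag{3.6}$$
We may assume that $\theta\neq0$ is small. Let
$$\widetilde W_j=W_j+X_jV_j=\sum_{k=1}^j(w_k+u_kV_k),\qquad\phi_j=\mathbb Ee^{i\theta\cdot\widetilde W_j}.$$
We have $\widetilde W_{j-1}=W_j-w_j+(X_j-u_j)V_j$, and $V_j$ is independent of the noise up to time $j$. Hence
$$\phi_j-\phi_{j-1}=\mathbb E[e^{i\theta\cdot W_j}\Delta_j]+O(|\theta|),\qquad\Delta_j=\varphi(\theta X_j)-\varphi(\theta(X_j-u_j)).$$

Let $l=\lceil\log^2|\theta|\rceil$. For $j>l$, put $\widehat X_j=\int_{j-l}^j\mathcal E(j,s)ds$. Then
$$\mathbb E|X_j-\widehat X_j|^p+\mathbb E|X_j^*-\widehat X_j|^p\le Cq^l,\qquad\mathbb E|W_j-W_{j-l}|^p\le Cl.$$
Set $f(x,u)=\sum_rb_r|\theta_r|^\kappa(|x_r-u_r|^\kappa-|x_r|^\kappa)$ and
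$$\xi=|\theta|^{-\kappa}\Big(\big|e^{i\theta\cdot W_j}\Delta_j-e^{i\theta\cdot W_{j-l}}f(\widehat X_j,u_j)\big|+\big|f(\widehat X_j,u_j)-f(X_j^*,u_j)\big|\Big).$$
By (3.4), we have $\xi\le C|u_j|^\kappa$, and also
$$\xi\le C\Big(|\theta|^{\kappa'-\kappa}(|X_j|+|u_j|)^{\kappa'}+|X_j-\widehat X_j|^\kappa+|X_j^*-\widehat X_j|^\kappa+|\theta||W_j-W_{j-l}||u_j|^\kappa\Big).$$
The second bound and Markov's inequality give $\mathbb P(\xi>|\theta|^\delta)\le C|\theta|^\delta$. Since $\mathbb E|u_j|<\infty$, the first bound and Hölder's inequality then give $\mathbb E\xi\le C|\theta|^\delta$, with a smaller $\delta$.

By (3.5), $\mathbb Ef(X_j^*,u_j)=-\chi(\theta)$. The pair $(\widehat X_j,u_j)$ is independent of $W_{j-l}$, and $\mathbb Ee^{i\theta\cdot W_{j-l}}=\phi_{j-1}+O(l|\theta|^p)$. We conclude that
$$\phi_j=e^{-\chi(\theta)}\phi_{j-1}+O(|\theta|^{\kappa+\delta}),\qquad j>l.$$
For $j\le l$, we have $\phi_j=1+O(l|\theta|^p)$. Since $\chi(\theta)\asymp|\theta|^\kappa$ and $|\phi_j-\mathbb Ee^{i\theta\cdot W_j}|\le C|\theta|^p$, summing a geometric series proves (3.6).

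Now add to each of $h^{-1/\kappa}W_h$ and $Y_1$ an independent centered Gaussian vector with covariance $\rho^2I$, where $\rho<1$. By (3.6) and Fourier inversion, the resulting densities differ by at most $Ch^{-\delta/\kappa}\rho^{-d-\delta}$. The second law has mass at most $C\rho^\kappa$ outside the ball of radius $1/\rho$. So the total variation distance is at most
$$C(h^{-\delta/\kappa}\rho^{-2d-\delta}+\rho^\kappa).$$
Take $\rho=h^{-\delta_1}$ with $\delta_1$ small, couple the smoothed variables maximally, and remove the Gaussian terms. ∎

## 4. Growth of solutions to system (2.1) over logarithmic times

In this section we compare $\Phi$ with the reduced system, starting with a single time block. From here through Lemma 5.2, $B$ may be complex and some of $P_1,\dots,P_d$ may vanish. This will allow us to pass to irreducible quotients. Throughout, $\varepsilon$ is sufficiently small.

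**Lemma 4.1.** *Let $h$ be a positive integer with $h(\varepsilon\|B_0\|+\varepsilon^{2p})\le1$, and put $\omega=\varepsilon^p+h\varepsilon^{2p}+(h\varepsilon\|B_0\|)^p$. Then $\mathbb E\|\Phi_j\|^p\le C$ for $j\le h$, and*
$$\mathbb E\Big\|\Phi_h-e^{\varepsilon hB_0}P_0-\varepsilon^2\sum_rW_h^rK_r\Big\|^p\le C(q^h+\varepsilon^p+h\varepsilon^{2p}\omega).$$

*Proof.* By (2.6), for $r,r'\ge1$ and with remainders measured in $L^1$,
$$\begin{aligned}P_rM_jP_{r'}&=\mathbf 1_{r=r'}\,g_j^rP_r+O(\varepsilon),&P_rM_jP_0&=\varepsilon u_j^rP_rBP_0+O(\varepsilon^2),\\P_0M_jP_r&=\varepsilon v_j^rP_0BP_r+O(\varepsilon^2),&P_0M_jP_0&=e^{\varepsilon B_0}P_0+\varepsilon^2\textstyle\sum_rw_j^rK_r+O(\varepsilon^3).\end{aligned}\tag{4.1}$$
Put $\xi_j=\sum_{r\ge1}\mathbb E\|P_r\Phi_j\|^p$ and $\xi_j^0=\mathbb E\|P_0\Phi_j\|^p$. Since $M_j$ is independent of $\Phi_{j-1}$,
$$\xi_j\le q\xi_{j-1}+C\varepsilon^p\xi^0_{j-1},\qquad\xi^0_j\le(e^{\varepsilon\|B_0\|}+C\varepsilon^{2p})\xi^0_{j-1}+C\varepsilon^p\xi_{j-1}.\tag{4.2}$$
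Thus $\xi_j^0+C(1-q)^{-1}\varepsilon^p\xi_j$ grows by a factor of at most $e^{\varepsilon\|B_0\|}+C'\varepsilon^{2p}$ per step. For $j\le h$, this gives $\xi_j^0\le C$ and then $\xi_j\le C(q^j+\varepsilon^p)$.

Let $Q_j=P_0\Phi_j-e^{\varepsilon B_0}P_0\Phi_{j-1}$. Then $\mathbb E\|Q_j\|^p\le C(\varepsilon^pq^j+\varepsilon^{2p})$ and
$$P_0\Phi_j=e^{\varepsilon jB_0}P_0+\sum_{i=1}^je^{\varepsilon(j-i)B_0}Q_i.\tag{4.3}$$
Hence $\mathbb E\|P_0\Phi_j-P_0\|^p\le C\omega$.

Next, let $\xi_j'=\sum_{r\ge1}\mathbb E\|P_r\Phi_j-\varepsilon X_j^rP_rBP_0\|^p$. By (3.1), (4.1) and the last bound, $\xi'_j\le q\xi'_{j-1}+C\varepsilon^p\omega$. So $\xi_j'\le C(q^j+\varepsilon^p\omega)$. Using the second line of (4.1) and (3.1), we obtain
$$\mathbb E\Big\|Q_j-\varepsilon^2\sum_r(W^r_j-W^r_{j-1})K_r\Big\|^p\le C(\varepsilon^pq^j+\varepsilon^{2p}\omega).$$
Insert this in (4.3) with $j=h$. Replacing $e^{\varepsilon(h-i)B_0}$ by $I$ in the main terms costs at most $Ch\varepsilon^{2p}(h\varepsilon\|B_0\|)^p$ in $p$th moment. Adding the bound on $\xi_h$ proves the lemma. ∎

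We distinguish three cases, each with a rate $\eta$ and a comparison flow $\Xi$ on $\ker A$.

- **Case I:** $\alpha>3/2$. Take $\eta=\varepsilon$, $D=B_0$ and $\Xi(t,s)=e^{(t-s)B_0}$.
- **Case II:** $\alpha=3/2$. Take $\eta=\varepsilon=\varepsilon^{2\kappa}$, $D=B_0$ and the flow of (2.3).
- **Case III:** $\alpha<3/2$, or $B_0=0$. Take $\eta=\varepsilon^{2\kappa}$, $D=0$ and the flow of (2.3).

In each case, let $\Lambda_*$ be the top exponent of $\Xi$. We always have $\varepsilon^{2\kappa}\le\eta\le\varepsilon^\kappa$ and $\varepsilon\|B_0\|\le C\eta$.

**Theorem 4.1.** *Suppose $P_0\ne0$. Fix $N\ge1$ and put $S=N\log(1/\varepsilon)$. In each case there are integers $T\sim S/\eta$ and a constant $C_1$ such that, as $\varepsilon\to0$,*
$$S^{-1}\log\|\Phi_T\|\to\Lambda_*\ \text{ in probability},\qquad\mathbb P\Big(\max_{j\le T}\big|\log\|\Phi_j\|\big|\le C_1S\Big)\to1 .$$

*Proof.* Put
$$\gamma=\delta_0\kappa/4,\quad h=\lfloor\varepsilon^\gamma/\eta\rfloor,\quad\tau=h\eta\sim\varepsilon^\gamma,\quad k_*=\lceil S/\tau\rceil,\quad T=k_*h.$$
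Choose $p\in(\gamma,\kappa)$ with $2(\kappa-p)<\gamma\min\{p,1-p\}$. In Case I, require also $p>1/2$. Call random matrices $(E_k)_{k\le k_*}$ *negligible* if $\mathbb P(\sum_k\|E_k\|>\varepsilon^\delta)\to0$ for some $\delta>0$. We construct a coupling under which the matrices
$$E_k=\Phi(kh,(k-1)h)-\Xi(k\tau,(k-1)\tau)P_0\tag{4.4}$$
are negligible.

*Step 1: the blocks of $\Phi$.* We have $h\varepsilon^{2p}\le\varepsilon^{\gamma-2(\kappa-p)}$ and $\omega\le C\varepsilon^{\gamma p}$. The errors in Lemma 4.1, summed over the blocks, are therefore at most $CS(\varepsilon^{p-\gamma}+\varepsilon^{\gamma p-2(\kappa-p)})$.

The quantity $k_*\|e^{\varepsilon hB_0}-I-\tau D\|$ is $O(S\tau)$ in Cases I and II. In Case III it vanishes if $B_0=0$, and otherwise is $O(S\varepsilon^{1-2\kappa})$. Up to negligible terms, the $k$th block of $\Phi$ is thus
$$P_0+\tau D+\varepsilon^2\sum_rW^{(k),r}K_r,$$
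where the $W^{(k)}$ are independent copies of $W_h$.

In Case I, $\mathbb E(\sum_k\varepsilon^2|W^{(k)}|)^p\le CS\varepsilon^{2p-1}$, so (4.4) is negligible.

In Cases II and III, $\varepsilon^2=(\tau/h)^{1/\kappa}$ and $k_*h^{-\delta_0}\le CS\varepsilon^\gamma$. Apply Theorem 3.1 independently on each block. This couples $Z$ and $Y$ so that $\varepsilon^2W^{(k)}$ may be replaced by $Y_{k\tau}-Y_{(k-1)\tau}$, with negligible error.

*Step 2: the blocks of $\Xi$ in Cases II and III.* Outside an event of probability at most $CS(\tau^{\kappa/3}+\tau^{1-2\kappa/3})$, no jump of $Y$ up to time $k_*\tau$ exceeds $\tau^{-1/3}$ in size, and no block contains two jumps exceeding $\tau^{1/3}$.

Let $J_k$ be $\tau$ plus the sum of the absolute jump sizes in $(0,\tau^{1/3}]$ in the $k$th block. Let $J_k'$ be the sum of those in $(\tau^{1/3},\tau^{-1/3}]$. These variables are independent, and the Poisson moment formulas give
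$$\mathbb E(J_k^2+J_kJ_k')\le C\tau^{4/3}.$$
In particular, all $J_k\le1$ with probability tending to one. On these events, the terms of order at least two in the iterated-integral series of $\Xi(k\tau,(k-1)\tau)$ have total norm at most
$$(1+CJ_k')e^{CJ_k}-1-CJ_k-CJ_k'\le C'(J_k^2+J_kJ_k').$$
The sum of the right side over $k$ has mean $O(S\tau^{1/3})$. The terms of order zero and one agree with Step 1, so (4.4) is negligible.

*Step 3: multiplication of the blocks.* Put
$$H=\sup_{0\le s\le t\le S+1}e^{-\Lambda_*(t-s)}\|\Xi(t,s)\|\ge1 .$$
Then $S^{-1}\log H\to0$ in probability. To see this, choose $t_0$ with $t_0^{-1}\mathbb E\log\|\Xi(t_0,0)\|$ arbitrarily close to $\Lambda_*$, and cut $[s,t]$ at multiples of $t_0$. The strong law controls the full intervals, uniformly up to $o(S)$. By (2.8), the two end pieces are bounded by a maximum of $O(S)$ i.i.d. integrable variables, which is $o(S)$.

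Expand the product of the blocks in powers of the $E_k$. With probability tending to one, for all $0\le k'<k\le k_*$,
$$\|\Phi(kh,k'h)-\Xi(k\tau,k'\tau)P_0\|\le e^{\Lambda_*(k-k')\tau}H\big(e^{2H\varepsilon^\delta}-1\big)\le e^{\Lambda_*(k-k')\tau}\varepsilon^{\delta/2}.$$
Since $\|\Xi(k_*\tau,0)\|=e^{\Lambda_*S}\varepsilon^{o(1)}$ in probability, the first assertion follows. We also obtain $\|\Phi(kh,k'h)\|\le e^{(|\Lambda_*|+1)S}$ with probability tending to one.

By Lemma 4.1 and a union bound, with probability $1-O(1/T)$ all the matrices $\Phi(j,kh)$ and $\Phi((k+1)h,j)$ with $kh\le j\le(k+1)h\le T$ have norm at most $T^{2/p}$. Since $\log T\le3S$, with probability tending to one both $\|\Phi_j\|$ and $\|\Phi(T,j)\|$ are at most $e^{CS}$ for all $j\le T$. The inequality $\|\Phi_j\|\ge\|\Phi_T\|/\|\Phi(T,j)\|$ now gives the second assertion. ∎

## 5. Almost sure exponential stability of solutions to system (2.1)

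In this section we pass to infinite time. The first two lemmas show that successive stretches of the flow can be joined at a cost of only $O(\log(1/\varepsilon))$. Call $(A,B)$ *irreducible* if $A$ and $B$ have no common nonzero proper invariant subspace in $\mathbb C^n$.

Write $Z=Z'+Z''$ as a sum of independent symmetric Lévy processes, where $Z''$ is compound Poisson with Lévy measure $C_\alpha\mathbf 1_{[-1,1]}dz$.

**Lemma 5.1.** *Let $(A,B)$ be irreducible. There is an event $\Omega_0$ of positive probability, determined by $(Z',Z'')$ on $[0,1]$ and not depending on $\varepsilon$, such that for all small $\varepsilon$ and all unit vectors $x,x'\in\mathbb C^n$,*
$$\mathbb E\big[\log|x^*M_1x'|\ \big|\ \Omega_0\big]\ge-C\log(1/\varepsilon).$$

*Proof.* Let $\mathcal I$ be the unital complex algebra generated by $A(t)=e^{-tB}Ae^{tB}$, $t\in\mathbb R$. Suppose it has invariant subspaces of some dimension strictly between $0$ and $n$. These form a projective variety preserved by the Zariski closure of $\{e^{tB}\}$, which is a connected commutative group. By Borel's fixed point theorem, one of them is invariant under $B$, contradicting irreducibility. Burnside's theorem therefore shows that $\mathcal I$ is the full matrix algebra.

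By analyticity, $\mathcal I$ is spanned by $I$ and the products $A(s_k)\cdots A(s_1)$ with $0<s_1<\dots<s_k<1$. Choose a basis of such products and merge their times. This gives $0<t_1^0<\dots<t_l^0<1$ such that the ordered subproducts of $A(t_l^0)\cdots A(t_1^0)$ span all matrices.

Suppose $Z''$ has exactly $l$ jumps in $[0,1]$, at times $t_i$ and with sizes $z_i$. Let $U$ be the flow with $Z'$ in place of $Z$. Then
$$M_1=U(1,t_l)(I+z_lA)\cdots(I+z_1A)U(t_1,0)=\sum_{J\subset\{1,\dots,l\}}U_J(\varepsilon)\prod_{i\in J}z_i.$$
By (2.6), each $U_J$ is entire in $\varepsilon$. If $Z'=0$ and $t_i=t_i^0$, the $U_J(1)$ are $e^B$ times the subproducts above, so $n^2$ of them form a basis. By continuity, this persists when the $t_i$ are near $t_i^0$ and the stochastic exponentials of the $a_rZ'$ are uniformly near $1$ on $[0,1]$.

That event has positive probability. Indeed, $Z'$ has no jump larger than $\vartheta$ with positive probability. Conditionally on this, Doob's inequality shows that its stochastic exponentials tend uniformly to $1$ in probability as $\vartheta\to0$.

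On this event, the determinant formed by the chosen $n^2$ matrices is a nonzero entire function of $\varepsilon$. It therefore vanishes to finite order at $0$. By Cramer's rule, there is a random integer $k$ such that
$$\max_J|x^*U_J(\varepsilon)x'|\ge\varepsilon^k\qquad\text{for all unit }x,x'\text{ and all }0<\varepsilon<1/k.$$
Some fixed $k$ works on a subevent $\Omega_0$ of positive probability, determined by $Z'$ and the jump times of $Z''$.

Given these data, the $z_i$ are independent and uniform on $[-1,1]$. For complex $a,b$,
$$\tfrac12\int_{-1}^1\log|a+bz|\,dz\ge\log\max\{|a|,|b|\}-C_0,$$
with an absolute constant $C_0$. Applying this to each $z_i$ in turn bounds the conditional mean of $\log|x^*M_1x'|$ below by $k\log\varepsilon-lC_0$. ∎

**Lemma 5.2.** *Let $(A,B)$ be irreducible. For all small $\varepsilon$ and every bounded stopping time $\varsigma$ with positive integer values,*
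$$\big|L(\varepsilon)\,\mathbb E\varsigma-\mathbb E\log\|\Phi_\varsigma\|\big|\le C\log(1/\varepsilon),$$
*where $C$ does not depend on $\varsigma$.*

*Proof.* Restarting repeatedly at $\varsigma$ expresses $\Phi$, along a renewal sequence, as a product of i.i.d. copies of $\Phi_\varsigma$. Lemma 2.1(a) gives $L(\varepsilon)\mathbb E\varsigma\le\mathbb E\log\|\Phi_\varsigma\|$.

For the other direction, use a longer cycle. After time $\varsigma$, continue until the end of the first new unit interval on which the translate of $\Omega_0$ occurs. The cycles are i.i.d., with mean length $\mathbb E\varsigma+1/\mathbb P(\Omega_0)$.

Write the matrix of the $k$th cycle as $\widehat M_kF_k$, where $\widehat M_k$ comes from its last unit interval. All these factors are independent, and $\widehat M_k$ has the law of $M_1$ given $\Omega_0$. By (2.7) and Wald's identity, Lemma 2.1(a) applies and
$$\mathbb E\log\|F_1\|\ge\mathbb E\log\|\Phi_\varsigma\|-C.$$

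For any matrices $F,F'$, singular vectors provide unit vectors $x,x'$, depending only on $F,F'$, such that $\|FMF'\|\ge\|F\|\|F'\||x^*Mx'|$ for all $M$. By Lemma 5.1 and induction,
$$\mathbb E\log\|F_k\widehat M_{k-1}F_{k-1}\cdots\widehat M_1F_1\|\ge k\,\mathbb E\log\|F_1\|-Ck\log(1/\varepsilon).$$
After division by $k$, the left side tends to $L(\varepsilon)(\mathbb E\varsigma+1/\mathbb P(\Omega_0))$. Since $|L(\varepsilon)|\le C$ by (2.7), the lemma follows. ∎

We can now prove the main theorem. It needs no irreducibility assumption.

**Theorem 5.1.** *Let Assumption 2.1 hold, and let $B$ be any real matrix. As $\sigma\to\infty$:*

*(i) If $3/2<\alpha<2$, then $\lambda(\sigma)\to\max\{\Re\mu:\mu\in\operatorname{spec}B_0\}$.*

*(ii) If $\alpha=3/2$, then $\lambda(\sigma)\to\Lambda(B_0)$.*

*(iii) If $1<\alpha<3/2$, then $\sigma^{-\alpha(3-2\alpha)}\lambda(\sigma)\to\Lambda(0)$.*

*(iv) If $B_0=\beta P_0$, which always holds when $\dim\ker A=1$, then for every $\alpha\in(1,2)$,*
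$$\lambda(\sigma)=\beta+\big(\Lambda(0)+o(1)\big)\sigma^{\alpha(3-2\alpha)}.$$

*Proof.* In (iv), replacing $B$ by $B-\beta I$ lowers $\lambda$ by $\beta$ and leaves each $K_r$ unchanged. Also $\varepsilon^{2\kappa-1}=\sigma^{\alpha(3-2\alpha)}$. So all four statements follow once we show that $L(\varepsilon)/\eta\to\Lambda_*$ in Cases I–III.

First let $(A,B)$ be irreducible with $P_0\ne0$. In the notation of Theorem 4.1, put
$$\varsigma=T\wedge\min\{j\ge1:|\log\|\Phi_j\||>C_1S\}.$$
Then $\mathbb P(\varsigma=T)\to1$, so $\mathbb E\varsigma\sim S/\eta$. Moreover,
$$\big|\log\|\Phi_\varsigma\|\big|\le C_1S+\max_{j\le T}\ell_j.$$
By (2.7), this maximum has $L^2$ norm $O(\log T)=O(S)$. Thus $S^{-1}\log\|\Phi_\varsigma\|$ is uniformly integrable, and its mean tends to $\Lambda_*$. Lemma 5.2 gives
$$\limsup_{\varepsilon\to0}|L(\varepsilon)/\eta-\Lambda_*|\le C/N,$$
with $C$ independent of $N$. Let $N\to\infty$.

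In general, choose a maximal chain $(\mathcal V_i)$ of subspaces of $\mathbb C^n$ invariant under $A$ and $B$. Each $P_r$ is a polynomial in $A$. Hence $(P_0\mathcal V_i)$ is invariant under $\Xi$, and the flow induced on $P_0\mathcal V_i/P_0\mathcal V_{i-1}$ is the comparison flow of the irreducible system on $\mathcal V_i/\mathcal V_{i-1}$.

On quotients where $P_0\ne0$, the convergence has just been proved, and there is at least one such quotient. On the others, (4.2) gives $\mathbb E\|\Phi_j\|^p\le Cq^j$. Their exponents are therefore at most $p^{-1}\log q<0$, and tend to $-\infty$ after division by $\eta$. Applying Lemma 2.1(b) to both $\Phi$ and $\Xi$ finishes the proof. ∎

It remains to determine the sign of $\Lambda(0)$. For $\mu\in\mathbb C$, with $\arg\mu\in[-\pi,\pi]$, put
$$\psi(\mu)=\Gamma(\kappa)|\mu|^\kappa\cos\big(\kappa(\tfrac\pi2-|\arg\mu|)\big),\qquad\psi(0)=0.$$
Because $\kappa<1$, we have $\psi(\mu)>0$ for every $\mu\ne0$.

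**Theorem 5.2.** *Under Assumption 2.1, $\Lambda(0)\ge0$, with equality if and only if $K_1,\dots,K_d$ generate a nilpotent algebra. If the $K_r$ commute, in particular if $d=1$, then*
$$\Lambda(0)=\max\sum_{r=1}^dc_r\psi(\mu_r),\tag{5.1}$$
*where the maximum is over their joint eigenvalues $(\mu_1,\dots,\mu_d)$.*

*Proof.* For $\Re\zeta>0$, we have $C_\kappa\int_0^\infty\log(1+\zeta^2z^2)z^{-1-\kappa}dz=\Gamma(\kappa)\zeta^\kappa$. Take $\zeta=\mp i\mu$, take real parts, and pass to the boundary for real $\mu$. This gives
$$\int\log|1+\mu z|\,\nu_\kappa(dz)=\psi(\mu).$$
Simultaneous triangularization and Lemma 2.1(b) now yield (5.1). In general, for $D=0$, taking determinants gives
$$\dim(\ker A)\,\Lambda(0)\ge\mathbb E\log|\det\Xi(1,0)|=\sum_rc_r\sum_{\mu\in\operatorname{spec}K_r}\psi(\mu),$$
with eigenvalues counted with multiplicity. So $\Lambda(0)\ge0$, strictly if some $K_r$ is not nilpotent.

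Suppose every $K_r$ is nilpotent, and take a maximal chain of common real invariant subspaces. The $K_r$ generate a nilpotent algebra exactly when they all vanish on every quotient. In that case, Lemma 2.1(b) gives $\Lambda(0)=0$.

Otherwise, consider a quotient on which some $K_r$ is nonzero. There $\Xi(1,0)$ has determinant one. Its support contains every $I+zK_r$, because $Y$ can make one jump near any prescribed size and have arbitrarily small remaining variation. The generated group is thus noncompact. If it preserved a finite union of nonzero proper subspaces, continuity in $z$ would make each maximal member invariant under all the $K_r$. This is impossible on the quotient. Lemma 2.1(b) and (c) give $\Lambda(0)>0$. ∎

**Remark 5.1.** Let Assumption 2.1 hold. If $\alpha>3/2$ and $B_0$ is Hurwitz on $\ker A$, then (2.1) is almost surely exponentially stable for all large $\sigma$. If $\alpha<3/2$, then $\lambda(\sigma)\to+\infty$ unless the $K_r$ generate a nilpotent algebra. The exceptional matrices $B$ form an algebraic set contained in the hypersurface $\{\operatorname{tr}K_1=0\}$. On this set, Theorem 5.1(iii) gives only $\lambda(\sigma)=o(\sigma^{\alpha(3-2\alpha)})$, and we do not decide stability.

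**Remark 5.2.** At $\alpha=3/2$, the constants $c_r$ do not depend on $a_r$. The critical limit therefore depends on $A$ only through its kernel and its other eigenspaces.

## 6. Example

Let $n=2$ and $A=\operatorname{diag}(1,0)$, so that
$$dy_1=(b_{11}y_1+b_{12}y_2)dt+\sigma y_1(t^-)dZ_t,\qquad dy_2=(b_{21}y_1+b_{22}y_2)dt.$$
Here $B_0=b_{22}$ and $K_1=b_{12}b_{21}$. Theorem 5.1(iv) and (5.1) give (1.1), with
$$\gamma_\alpha=\tfrac\pi2R^2\,\Gamma(\alpha-1)\sin\tfrac{\pi\alpha}2 .$$
For $\alpha=3/2$, the values $G(\frac12)\approx0.603244$ and $G(\frac34)\approx0.848718$ give $R\approx0.3895$ and $\gamma_{3/2}\approx0.2987$. The table shows $\lim_{\sigma\to\infty}\lambda(\sigma)$ for an unstable drift and a stable one.

| $(b_{11},b_{12},b_{21},b_{22})$ | Without noise | $\alpha<3/2$ | $\alpha=3/2$ | $\alpha>3/2$ |
|---|---|---|---|---|
| $(5,1,1,-1)$ | saddle | $+\infty$ | $\approx-0.701$ | $-1$ |
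| $(-1,4,-4,-1)$ | stable focus | $+\infty$ | $\approx0.195$ | $-1$ |

At the critical index, the same strong noise stabilizes the saddle and destabilizes the focus.
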